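# A Sharp Threshold for Globally and Jointly Optimal Active Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Active powered inference chooses a labeling policy and a weight on machine learning predictions so as to shrink a confidence ellipsoid. The OptAPI framework gives first-order conditions for each choice separately and leaves joint optimality open. We determine exactly what the first-order condition implies. The answer depends on an index $\kappa$ that compares the prediction error with the score variance. For $\kappa\le2$, every stationary policy is globally D-optimal, and the policy and weight can be optimized jointly in polynomial time. For $\kappa<2$, each majorize-minimize step multiplies the optimality gap by at most $\kappa/2$, in every dimension. The condition $\kappa\le2$ holds for every predictor no worse than an independent guess, and for every predictor once the budget is small. For every $\kappa>2$, stationary policies can be suboptimal and the design problem is NP-hard. Their worst-case loss is of order $\kappa^2$, up to a logarithm. Finally, we construct an asymptotically normal estimator that attains the joint optimum, including when the labeled fraction vanishes.

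## 1 Introduction

### 1.1 Motivation and Problem Formulation

When labels are expensive, an analyst must decide which points to label and how far to trust a predictor on the rest. The best choice for each decision depends on the other.

Let $(X,Y)\sim\mathbb P$ with $X\in\mathcal X\subseteq\mathbb R^d$, and let $\theta^\star\in\mathbb R^p$ minimize $\mathbb E\ell_\theta(X,Y)$ for a convex loss. We have a predictor $f$, a labeled pilot of size $n_l$, and an independent unlabeled pool of size $n$. Label $Y_i$ is queried when $\xi_i\sim\mathrm{Bern}(\pi(X_i))$ equals one, subject to $\mathbb E\pi(X)\le\rho=n_b/n$. Write

$$g=\nabla\ell_{\theta^\star}(X,Y),\qquad h=\nabla\ell_{\theta^\star}(X,f(X)),\qquad V_0=\mathbb E\,gg^\top,$$

$$M_\lambda(x)=\mathbb E\{(g-\lambda h)(g-\lambda h)^\top\mid X=x\}.$$

With power-tuning parameter $\lambda\in[0,1]$ and population Hessian $H$, the active estimator has asymptotic covariance

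$$\Sigma_\lambda^\pi=H^{-1}V_\lambda(\pi)H^{-1},\qquad V_\lambda(\pi)=V_0+\mathbb E\{(1/\pi-1)M_\lambda\}.\tag{1.1}$$

D-optimal design minimizes $D_\lambda(\pi)=\det V_\lambda(\pi)^{1/p}$, which is inversely proportional to the effective sample size.

OptAPI (Anonymous, 2026) derives a fixed-point equation for stationary policies at fixed $\lambda$ (its Theorem 1), and another for $\lambda$ at fixed $\pi$ (its Theorem 2). It shows that a majorize-minimize (MM) iteration never increases the criterion. Its asymptotic normality result (its Theorem 3) requires a positive limiting label fraction and convergent design parameters. None of these results compares the design with the global optimum, and the paper closes by posing joint optimality as an open problem. We therefore ask:

> *When is a stationary policy globally optimal, and when can the jointly optimal pair $(\pi,\lambda)$ be computed and attained?*

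### 1.2 Contribution and Organization

- **Exact efficiency of stationary policies.** We characterize all possible spectra of a competing covariance relative to a stationary one (Theorem 1). This gives convexity and global optimality for $\kappa\le2$, and determines the worst case for every $\kappa$ and $p$.
- **Joint optimization and its limit.** We prove dimension-free global convergence rates for MM (Theorem 2) and solve the joint problem for $\kappa\le2$ (Theorem 3). No larger constant is possible unless $\mathrm P=\mathrm{NP}$ (Theorem 4).
- **Inference at the joint optimum.** A pilot-based estimator is asymptotically normal and attains the jointly minimal determinant at any fixed sampling floor (Theorem 5). The estimated design need not converge, and $n_b/n$ may tend to zero.

**Organization.** Section 2 discusses earlier work. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. Assumptions and proofs are in the Appendix.

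## 2 Existing Works

**Prediction-powered and active inference.** Power tuning is due to Angelopoulos et al. (2023), and active inference to Zrnic and Candès (2024). Gligorić et al. (2025) combine them. Brawand et al. (2026) alternate between sampling and weighting for a scalar mean, with each step characterized given the other. Kluger and Bates (2026) and Skalnes and Oberst (2026) prove asymptotic normality for multiwave and fixed-size designs, with sampling probabilities bounded away from zero. Wang et al. (2023) optimize trace and maximin criteria of the semiparametric bound.

**D-optimal sampling.** The classical equivalence theorem (Kiefer and Wolfowitz, 1960) concerns information matrices that are linear in the design, which (1.1) is not. The closest earlier results concern the covariance $\mathbb E(M/\pi)$ of sampling with replacement, for which Imberg et al. (2023) establish convexity of the D-criterion. They also state convexity for Bernoulli sampling, but Section 4.2 shows that this part can fail.

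For rank-one $M$ and no cap, the with-replacement stationarity equation defines the $\ell_1$ Lewis weights. MM is then the iteration of Cohen and Peng (2015), which contracts with factor $1/2$. These results belong to our case $\kappa=1$. Formula (1.1) has the additional term $V_0-\mathbb EM_\lambda$, which can be indefinite, and this term creates the threshold.

Table 1: Guarantees for the sampling design.

| Work | Criterion | Policy $\pi$ | Joint choice with $\lambda$ |
|---|---|---|---|
| Cohen and Peng; Imberg et al. | D, with replacement | Global optimum | No tuning |
| Brawand et al. | Scalar variance | Optimal given weights | Alternating updates |
| OptAPI | D, covariance (1.1) | Stationarity, descent | Two stages |
| This paper | D, covariance (1.1) | Global for $\kappa\le2$; exact worst case for all $\kappa$ | Polynomial for $\kappa\le2$; NP-hard beyond |

## 3 Methodology

### 3.1 General Framework

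Assumption 1 of Appendix A is in force throughout. We drop the subscript $\lambda$ when it is fixed. Put

$$S(\pi)=\mathbb E(M/\pi),\qquad F(\pi)=\log\det V(\pi),\qquad u_A(x)^2=\operatorname{tr}\{A^{-1}M(x)\}.$$

Let $\Pi$ be any convex class of policies $\pi:\mathcal X\to(0,1]$ with finite $S(\pi)$. The main example is

$$\Pi_{\rho,\tau}=\{\pi:\ \pi\ge\tau\rho,\ \mathbb E\pi\le\rho\},\qquad 0\le\tau<1,$$

which contains the $\tau$-mixed policies $(1-\tau)\pi+\tau\rho$ used by OptAPI. Unequal label costs and group quotas also give convex classes.

A policy $\pi\in\Pi$ is *stationary* if no feasible direction decreases $F$ to first order:

$$\mathbb E\{u_{V(\pi)}^2(\pi'-\pi)/\pi^2\}\le0\quad\text{for all }\pi'\in\Pi.$$

By Lemma A.2, this says that $\pi$ minimizes $\operatorname{tr}\{A^{-1}V(\cdot)\}$ at $A=V(\pi)$.

On $\Pi_{\rho,\tau}$, this trace is minimized by the water-filling rule

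$$\mathcal T(A)=\min\{1,\max(\tau\rho,\eta u_A)\},$$

where $\eta\in(0,\infty]$ is the largest value that respects the budget and $\infty\cdot0=0$. Indeed, the rule minimizes $u_A^2/\pi+\pi/\eta^2$ pointwise. When using it with $\tau=0$, we assume $M\ne0$ a.s., and the minimizer is then unique by strict convexity. The capped form of OptAPI's Theorem 1 is

$$\pi=\mathcal T(V(\pi)).\tag{3.1}$$

For $\kappa\ge1$, we say that the problem has **index at most $\kappa$** if

$$S(\pi)\preceq\kappa V(\pi)\quad\text{for all }\pi\in\Pi.\tag{3.2}$$

**Lemma 1 (Bounds on the index).**

*(i) If $\mathbb EM_\lambda\preceq\kappa V_0$, the index is at most $\kappa$. If this matrix inequality holds at $\lambda=1$, it holds for all $\lambda\in[0,1]$.*

*(ii) If $\mathbb E(\pi M_\lambda)\preceq2V_0$ for all $\pi\in\Pi$, the index is at most 2. For every distribution and predictor, there is $\rho_0>0$ such that this holds on $\Pi_{\rho,0}$ for all $\rho\le\rho_0$ and $\lambda\in[0,1]$.*

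**Remark 1.** If $h$ is an independent copy of $g$, then $\mathbb EM_1=2V_0$. Thus 2 is the error level of an independent guess. Replacing $h$ by the least-squares projection of $g$ on $h$, or by $\mathbb E(g\mid X)$, always gives index 1. Theorems 1–3 cover these replacements, since they use no property of $h$ beyond square integrability.

### 3.2 Oracle Optimal Design

**Oracle active sampling.** For $t>0$, define

$$b_\kappa(t)=1-t+\frac{(1-t)^2}{t+(\kappa-1)\min(1,t)}=\begin{cases}\dfrac{(1-t)\{1+(\kappa-1)t\}}{\kappa t},&t\le1,\\[2ex]\dfrac{\kappa(1-t)}{t+\kappa-1},&t\ge1.\end{cases}$$

**Theorem 1 (Exact efficiency of stationary policies).** *Fix $\lambda$, and suppose the index is at most $\kappa$.*

*(i) If $\pi$ is stationary and $\pi'\in\Pi$, the eigenvalues $t_1,\dots,t_p$ of $V(\pi)^{-1}V(\pi')$ satisfy*

$$\sum_{j=1}^p b_\kappa(t_j)\le0.\tag{3.3}$$

*(ii) Conversely, every positive vector satisfying (3.3) arises in this way from a mean estimation problem with $\lambda=1$, $\mathbb EM_1=\kappa V_0$ and $\Pi=\Pi_{\rho,0}$, for some $\rho\in(0,1]$.*

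*(iii) If $\kappa\le2$, then $F$ is convex and its stationary policies are exactly its global minimizers. They all have the same covariance. On $\Pi_{\rho,0}$ with $M\ne0$ a.s., equation (3.1) has exactly one solution, up to null sets.*

*(iv) If $\kappa>2$, every stationary policy satisfies*

$$D(\pi)\le\frac{\kappa^2}{4}\inf_\Pi D.$$

*Suboptimal stationary policies occur for every $\kappa>2$ and $p\ge2$. For $\kappa\ge12$, the ratio $D(\pi)/\inf_\Pi D$ can be at least $\kappa^2/(4e^3\lceil\log\kappa\rceil)$.*

By (i) and (ii), the exact worst-case ratio in dimension $p$ is the supremum of $(\prod_jt_j)^{-1/p}$ subject to (3.3).

We next analyze the MM iteration of OptAPI, extended to any class $\Pi$ on which the minimum is attained:

$$\pi^{(k+1)}\in\arg\min_{\pi\in\Pi}\operatorname{tr}\{V(\pi^{(k)})^{-1}V(\pi)\}.$$

**Theorem 2 (Global convergence).** *Suppose the index is at most $\kappa\le2$, and let $G_k=\log\{D(\pi^{(k)})/\inf_\Pi D\}$.*

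*(i) If $\kappa<2$, then $G_{k+1}\le(\kappa/2)G_k$.*

*(ii) For every $s\in(0,1/4]$, $(1+s)G_{k+1}\le G_k+13s^4$.*

*(iii) If $\pi^{(0)}\equiv\rho$, then $G_0\le\log(\kappa/\rho)$. For $\varepsilon\in(0,1]$, we have $G_K\le\varepsilon/2$ at*

$$K=K(\varepsilon)=\big\lceil5\varepsilon^{-1/3}\log\{4\varepsilon^{-1}\log(2/\rho)\}\big\rceil.$$

**Remark 2.** For $\kappa\le2$, convexity and descent give $F((1-\tau)\pi^{(K)}+\tau\rho)\le F(\rho)$ for every $K$, starting from uniform sampling. OptAPI's guarantee for the mixed policy covers only $K=1$ (see its Remark 5).

**Oracle joint design.** Let $\Gamma=\max\{1,p^{-1}\operatorname{tr}(V_0^{-1}\mathbb E\,hh^\top)\}$.

**Theorem 3 (Joint optimum).** *Let $\tau>0$, and let $\Pi\subseteq\Pi_{\rho,\tau}$ contain the constant policy $\rho$. Suppose the index is at most 2 for every $\lambda\in[0,1]$. For $\varepsilon\in(0,1]$, set $m=\lceil\sqrt{\Gamma/(2\tau\rho\varepsilon)}\rceil$. Run $K(\varepsilon)$ MM steps from uniform sampling at each $\lambda\in\{0,1/m,\dots,1\}$. The best resulting pair satisfies*

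$$D_\lambda(\pi)\le e^\varepsilon\inf_{\pi'\in\Pi,\ \lambda'\in[0,1]}D_{\lambda'}(\pi').$$

*If the index is at most 2 on $\Pi_{\rho,0}$ for every $\lambda$, restricting that class to $\Pi_{\rho,\tau}$ raises the infimum by a factor of at most $(1+\tau)/(1-\tau)$.*

A *finite instance* lists rational probabilities for finitely many values of $X$, the rational conditional second-moment matrices of $(g,h)$, and a rational budget $\rho$. The dimension $p$ is part of the input.

**Theorem 4 (Computational threshold).** *Fix $\kappa\ge1$. On finite instances with $\mathbb EM_1\preceq\kappa V_0$, consider minimizing $D_\lambda(\pi)$ over $\Pi_{\rho,0}\times[0,1]$ to within a factor $e^\varepsilon$.*

*(i) If $\kappa\le2$, this can be done in time polynomial in the input size, $1/\rho$ and $1/\varepsilon$.*

*(ii) If $\kappa>2$, no such algorithm exists unless $\mathrm P=\mathrm{NP}$. The same holds when $\lambda$ is fixed at 1.*

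### 3.3 Estimation

**Joint design on the pilot.** Fix $\tau\in(0,1)$. Let $\mathbb P_l$ denote the pilot average, and let $\widetilde\theta$ minimize $\mathbb P_l\ell_\theta$. Let $\widehat g$ and $\widehat h$ be measurable subgradients of $\ell_\theta(X,Y)$ and $\ell_\theta(X,f(X))$ at $\widetilde\theta$.

Take nested finite partitions of $\mathcal X$ that generate its Borel sets, such as dyadic partitions of growing cubes. At sample size $n$, use one with $N=o(n_l)$ cells, letting the refinement level tend to infinity. Put

$$R_n=(n_l/N)^{1/4},\qquad\delta_n=R_n^{-1/2}+n_b^{-1/4}.$$

Let $\widetilde\Pi$ consist of the cellwise constant policies with

$$\tau\rho\le\pi\le\min(1,R_n\rho),\qquad\mathbb P_l\pi\le(1-\delta_n)\rho.$$

Choose $(\widehat\pi,\widehat\lambda)\in\widetilde\Pi\times[0,1]$ to minimize $\log\det\widetilde V_\lambda(\pi)$ to within $o_p(1)$, where

$$\widetilde V_\lambda(\pi)=\mathbb P_l\{\widehat g\widehat g^\top+(1/\pi-1)(\widehat g-\lambda\widehat h)(\widehat g-\lambda\widehat h)^\top\}.\tag{3.4}$$

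**Estimation on the pool.** Query labels with $\widehat\pi$, and put $\omega_i=\xi_i/\widehat\pi(X_i)$. Define

$$\widehat\theta\in\arg\min_\theta\widehat L(\theta),\qquad\widehat L(\theta)=\frac1n\sum_{i=1}^n\{\omega_i\ell_\theta(X_i,Y_i)+\widehat\lambda(1-\omega_i)\theta^\top\widehat h_i\}.\tag{3.5}$$

This is the usual active objective with its proxy term linearized, which keeps it convex. For any consistent Hessian estimator $\widehat H$, set

$$\widehat U_i=\omega_i\widehat g_i+\widehat\lambda(1-\omega_i)\widehat h_i,\qquad\widehat\Sigma=\widehat H^{-1}\Big(\frac1n\sum_i\widehat U_i\widehat U_i^\top\Big)\widehat H^{-1}.$$

### 3.4 Theoretical Guarantees

**Theorem 5 (Asymptotic normality at the joint optimum).** *Under Assumptions 1–3, at most $n_b$ pool labels are queried with probability tending to one, and*

$$\sqrt n\,\widehat\Sigma^{-1/2}(\widehat\theta-\theta^\star)\xrightarrow{d}\mathcal N(0,I_p),\qquad\frac{\det\widehat\Sigma}{\inf_{\pi\in\Pi_{\rho,\tau},\,\lambda\in[0,1]}\det\Sigma_\lambda^\pi}\xrightarrow{p}1.$$

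*If $\mathbb EM_1\prec2V_0$ or $\rho\to0$, then with probability tending to one the pilot problem (3.4) has index at most 2 for all $\lambda\in[0,1]$, so Theorem 3 computes the design.*

**Remark 3.** The two limits need no bound on the index and no uniqueness of the joint optimum. They also dispense with OptAPI's assumption that the estimated scale $\widehat\eta$ equals a fixed value with probability tending to one. Since $n_l$ may grow arbitrarily slowly, the pilot can cost $o(n_b)$ labels.

**Algorithm 1: Jointly optimal active powered inference**

1. **Pilot.** Compute $\widetilde\theta$ and the cellwise moments in (3.4).
2. **Design.** Minimize the pilot criterion, using Theorem 3 with $\varepsilon\to0$ when the index is at most 2.
3. **Estimation.** Query labels with $\widehat\pi$ and solve (3.5).
4. **Inference.** Return $\{\theta:n(\theta-\widehat\theta)^\top\widehat\Sigma^{-1}(\theta-\widehat\theta)\le\chi^2_{p,1-\alpha}\}$.

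## 4 Examples

Both examples estimate a mean $\theta^\star=0$ under squared loss, so $g=-Y$ and $h=-f(X)$.

### 4.1 The Gain from Joint Design

Let $X=(B,\zeta_1,\zeta_2)$ have independent coordinates, where $B\sim\mathrm{Bern}(q)$, $q=(1-\tau)\rho$, and $\zeta_1,\zeta_2$ are uniform signs. Put $Y=B\zeta_1/\sqrt q$ and $f(X)=Y+\zeta_2$. Then $V_0=M_1=1$, so the index is 1.

Designing at $\lambda=1$, as OptAPI does by default, gives uniform sampling. Since $\mathbb EM_\lambda=(1-\lambda)^2+\lambda^2$, tuning afterwards gives variance $(1+\rho)/(2\rho)$.

The feasible pair $\lambda=0$, $\pi=B+(1-B)\tau\rho$ has variance 1. The gain from joint design is therefore unbounded as $\rho\to0$.

### 4.2 Failure above the Threshold

Let $X=j\in\{1,\dots,p\}$ with probability $q_j$, and let $\zeta$ be an independent uniform sign. Put

$$Y=\zeta q_X^{-1/2}e_X,\qquad f(j)=\sqrt{(\kappa-1)/q_j}\,e_j.$$

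Then $V_0=I$, $q_jM_1(j)=\kappa e_je_j^\top$, and

$$V_1(\pi)=\operatorname{diag}\{\phi(\pi_j)\},\qquad\phi(s)=1+\kappa(1/s-1).\tag{4.1}$$

For $\kappa>2$, $\log\phi$ is strictly concave on $(\kappa/(2\kappa-2),1)$. Take $p=2$, equal masses, and $\rho$ in this interval. Uniform sampling is then a strict local maximum along the budget line, and by symmetry MM never leaves it.

The same effect occurs for the Bernoulli design covariance $\sum_i(1/\pi_i-1)g_ig_i^\top$ in Proposition 2(b) of Imberg et al. (2023). Take eight scores $\pm e_1,\pm e_2,\pm\epsilon(e_1+e_2),\pm\epsilon(e_1-e_2)$ and expected sample size 5. At least three units have $\pi_i<1$, so the covariance is always positive definite. Give the four pairs probabilities $3/4+t$, $3/4-t$, $1/2$ and $1/2$. The second derivative of the log-determinant at $t=0$ tends to $2(16/9-16)<0$ as $\epsilon\to0$, so the criterion is not convex.

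## 5 Concluding Remark

The value $\kappa=2$ is the exact boundary for convexity, for global optimality of stationary policies and, unless $\mathrm P=\mathrm{NP}$, for fully polynomial approximation of the joint design. The negative results are worst-case statements, and a particular problem with $\kappa>2$ may still be easy.

Theorem 5 concerns fixed $p$ and optimality within the family (1.1). Richer corrections, such as $\mathbb E(g\mid X)$, can lower the variance further. Joint optimization over a tuning matrix is not addressed here.

# Appendix

**Overview.** Section A collects assumptions and lemmas. Section B proves Lemma 1 and Theorem 1. Section C proves Theorems 2–4, and Section D proves Theorem 5.

## A Useful Lemmas and Technical Assumptions

**Lemma A.1 (Hjort and Pollard, 1993, Basic Corollary).** *Let $A_n$ be convex random functions on $\mathbb R^p$. Suppose that $A_n(z)=\frac12z^\top Hz+Z_n^\top z+o_p(1)$ for each $z$, where $H\succ0$ and $Z_n=O_p(1)$. Then $\arg\min A_n=-H^{-1}Z_n+o_p(1)$.*

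**Assumption 1 (Moments).** $\Psi=\|g\|+\|h\|$ satisfies $\mathbb E\Psi^2<\infty$, and $V_0\succ0$.

**Assumption 2 (Smoothness).** The losses $\ell_\theta(X,Y)$ and $\ell_\theta(X,f(X))$ are convex on $\mathbb R^p$ and a.s. differentiable at $\theta^\star$. They are Lipschitz near $\theta^\star$ with a square-integrable constant. For some $H\succ0$,

$$\mathbb E(\ell_{\theta^\star+z}-\ell_{\theta^\star})(X,Y)=\tfrac12z^\top Hz+o(\|z\|^2).$$

In particular, $\mathbb Eg=0$.

**Assumption 3 (Asymptotic labeling).** The distribution is fixed, $n_b\le n$, and $n_b,n_l\to\infty$. Either $\rho=n_b/n$ is bounded away from zero, or $\mathbb EM_\lambda\succ0$ for every $\lambda\in[0,1]$.

**Lemma A.2 (First-order condition).** *For $A\succ0$, a policy $\pi$ minimizes $\operatorname{tr}\{A^{-1}V(\cdot)\}$ on $\Pi$ if and only if $\mathbb E\{u_A^2(\pi'-\pi)/\pi^2\}\le0$ for every $\pi'\in\Pi$.*

*Proof.* The objective is $\mathbb E(u_A^2/\pi)$ plus a constant. Sufficiency follows from $1/\pi'\ge1/\pi-(\pi'-\pi)/\pi^2$.

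For necessity, let $\pi_a=(1-a)\pi+a\pi'$. As $a\downarrow0$, the quotient $(1/\pi-1/\pi_a)/a$ increases to $(\pi'-\pi)/\pi^2$. Its product with $u_A^2$ is integrable and has nonpositive expectation. Monotone convergence finishes the proof. □

**Lemma A.3 (Directional comparison).** *Suppose (3.2) holds. Let $\pi,\pi'\in\Pi$, and let $z_1,\dots,z_p$ satisfy $\sum_jz_jz_j^\top=A^{-1}$ with $A\succ0$. Put $v_j=z_j^\top V(\pi)z_j$ and $v_j'=z_j^\top V(\pi')z_j$. Then*

$$\sum_jv_j\,b_\kappa(v_j'/v_j)\le\mathbb E\{u_A^2(\pi'-\pi)/\pi^2\}.$$

*Proof.* Fix $j$ and drop it from the notation. Put $m=z^\top Mz$, $\sigma=\mathbb E(m/\pi)$ and $\sigma'=\mathbb E(m/\pi')$. We show that $v\,b_\kappa(v'/v)\le\mathbb E\{m(\pi'-\pi)/\pi^2\}$. Both sides vanish if $m=0$ a.s., so assume otherwise.

The difference $S-V$ does not depend on the policy. Applying (3.2) to both policies gives

$$\sigma'-v'=\sigma-v\le(\kappa-1)\min(v,v').$$

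Cauchy–Schwarz gives $\mathbb E(m\pi'/\pi^2)\ge\sigma^2/\sigma'$. Since $\sigma-\sigma'=v-v'$,

$$\mathbb E\frac{m(\pi'-\pi)}{\pi^2}\ge\frac{\sigma^2}{\sigma'}-\sigma=v-v'+\frac{(v-v')^2}{\sigma'}\ge v\,b_\kappa(v'/v).$$

Now sum over $j$, using $\sum_jz_j^\top Mz_j=u_A^2$. □

**Lemma A.4 (Scalar inequalities).** *Let $t>0$.*

*(a) $b_2(t)\ge-\log t$, with equality only at $t=1$.*

*(b) If $1\le\kappa<2$ and $s=2/\kappa-1$, then $t^{-s}\le1+s\,b_\kappa(t)$.*

*(c) If $0<s\le1/4$, then $t^{-s}\le1+s\,b_2(t)+13s^4$.*

*Proof.* (a) The value $b_2(e^{-y})$ equals $\sinh y$ for $y\ge0$ and $2\tanh(y/2)$ for $y\le0$. In both cases it exceeds $y$ when $y\ne0$.

(b) The difference of the two sides vanishes at 1 and has derivative $s\{b_\kappa'(t)+t^{-2/\kappa}\}$. The weighted AM–GM inequality gives

$$-b_\kappa'(t)=\frac{t^{-2}+\kappa-1}{\kappa}\ge t^{-2/\kappa}\quad(t<1),\qquad-b_\kappa'(t)=\Big(\frac{t+\kappa-1}{\kappa}\Big)^{-2}\le t^{-2/\kappa}\quad(t>1).$$

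So the difference is minimized at 1.

(c) The ratio $(\log\cosh x)/x$ increases for $x>0$, and $\log\cosh x\ge x^2/2-x^4/12$. Evaluating at $x=5s/2$ shows that $\log\cosh x\ge sx$ for all $x\ge5s/2$. Let $d(y)=e^{sy}-1-s\,b_2(e^{-y})$, so $d(0)=0$.

For $y\ge0$, we have $d'(y)=s(e^{sy}-\cosh y)$. This is nonpositive beyond $5s/2$ and at most $2s^2y$ before it. Hence $d(y)\le25s^4/4$.

For $x\ge0$, the derivative of $x\mapsto d(-x)$ is $s\{\cosh^{-2}(x/2)-e^{-sx}\}$. This is nonpositive beyond $5s$ and at most $s^2x$ before it. Hence $d(-x)\le25s^4/2$. □

## B Proofs for Optimal Sampling Results

**Proof of Lemma 1.** (i) Since $S\succeq\mathbb EM$,

$$\kappa V-S=(\kappa V_0-\mathbb EM)+(\kappa-1)(S-\mathbb EM)\succeq0.$$

Convexity of the square gives $\mathbb EM_\lambda\preceq(1-\lambda)V_0+\lambda\mathbb EM_1$, which proves the second claim.

(ii) Since $1/\pi-2\ge-\pi$,

$$2V-S=2V_0+\mathbb E\{(1/\pi-2)M\}\succeq2V_0-\mathbb E(\pi M).$$

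For every $T>0$ and $\pi\in\Pi_{\rho,0}$,

$$\|\mathbb E(\pi M_\lambda)\|\le T\rho+\mathbb E[\Psi^2\mathbf 1\{\Psi^2>T\}].\tag{B.1}$$

Choose $T$ large and then $\rho_0$ small. □

**Proof of Theorem 1.**

*(i) Spectral inequality.* Take $A=V(\pi)$ and $z_j=A^{-1/2}o_j$, where the $o_j$ are orthonormal eigenvectors of $A^{-1/2}V(\pi')A^{-1/2}$. Then $v_j=1$ and $v_j'=t_j$. Lemma A.3 gives, for any two policies,

$$\sum_jb_\kappa(t_j)\le\mathbb E\{u_{V(\pi)}^2(\pi'-\pi)/\pi^2\}.\tag{B.2}$$

The right side is nonpositive when $\pi$ is stationary.

*(ii) Converse.* Use model (4.1), with

$$(\pi_j,\pi_j')=\begin{cases}\big(\kappa t_j/\{1+(\kappa-1)t_j\},\ 1\big),&t_j\le1,\\\big(1,\ \kappa/(t_j+\kappa-1)\big),&t_j>1.\end{cases}$$

Then $\phi(\pi_j')/\phi(\pi_j)=t_j$. Set $q_j=\kappa/\{\gamma\phi(\pi_j)\pi_j^2\}$, with $\gamma$ chosen so that $\sum_jq_j=1$, and put $\rho=\sum_jq_j\pi_j$.

We have $u_{V(\pi)}^2=\gamma\pi^2$, so $\pi$ is stationary on $\Pi_{\rho,0}$. Substitution gives $\gamma q_j(\pi_j'-\pi_j)=b_\kappa(t_j)$ in both cases. Thus (3.3) says exactly that $\pi'$ is feasible.

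*(iii) Global optimality.* The index is at most 2, so (B.2) and Lemma A.4(a) give

$$F(\pi')-F(\pi)=\sum_j\log t_j\ge-\mathbb E\{u_{V(\pi)}^2(\pi'-\pi)/\pi^2\}.\tag{B.3}$$

Hence stationary policies are global minimizers. If $\pi$ is stationary and $F(\pi')=F(\pi)$, the equality case of Lemma A.4(a) forces $V(\pi')=V(\pi)$.

For convexity, let $\pi=(1-a)\pi_0+a\pi_1$ with $0<a<1$. Apply (B.3) with $\pi'=\pi_0$ and $\pi'=\pi_1$. The right sides are finite, because $\pi_0/\pi$ and $\pi_1/\pi$ are bounded, and their weighted average is zero.

The tangent bound $\log\det V\le\log\det A+\operatorname{tr}(A^{-1}V)-p$ and Lemma A.2 show that every global minimizer is stationary.

For existence on $\Pi_{\rho,0}$, take a minimizing sequence. Its covariances dominate $V_0$ and have bounded determinants, so a subsequence converges to some $A\succ0$ with $\log\det A=\inf F$. Then $\operatorname{tr}\{A^{-1}V(\mathcal T(A))\}\le p$, and the tangent bound shows that $\mathcal T(A)$ is a minimizer. All solutions of (3.1) have the same covariance, so they coincide.

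*(iv) Worst case.* Put $y_0=\log(\kappa^2/4)>0$. For $t\ge1$,

$$\frac2\kappa b_\kappa(t)\ge\frac{2(1-t)}{1+t}\ge-\log t.$$

For $t=e^{-y}\le1$, we have $(2/\kappa)b_\kappa(t)\ge e^{-y_0}\sinh y\ge y-y_0$. The last step is trivial if $y\le y_0$, and otherwise follows from $e^{-y_0}\sinh y\ge\sinh(y-y_0)$. Summing and using (3.3) gives $-\sum_j\log t_j\le py_0$, which is the upper bound.

For the lower bounds we use (ii). Near zero,

$$b_\kappa(e^{-y})=y-cy^2+O(|y|^3),\qquad c=1/2-1/\kappa>0.$$

Take $t_1=e^{-y}$, $t_2=e^{y-cy^2}$ and all other $t_j=1$. For small $y>0$, (3.3) holds and $\prod_jt_j<1$.

For $\kappa\ge12$, take $p=\lceil\log\kappa\rceil\le\kappa/4$, $t_1=\kappa+1$, and $t_j=4p/\kappa^2$ for $j>1$. Then $b_\kappa(t_1)=-\kappa/2$ and $b_\kappa(t_j)\le\kappa/(4p)+1$ for $j>1$, so (3.3) holds. Finally,

$$\Big(\prod_jt_j\Big)^{-1/p}\ge\frac{\kappa^2}{4p}\,\kappa^{-3/p}\ge\frac{\kappa^2}{4e^3p}.\qquad□$$

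## C Majorize-Minimize Convergence and Joint Design

**Proof of Theorem 2.** Put $A=V(\pi^{(k)})$ and $\pi=\pi^{(k+1)}$, and fix $\pi'\in\Pi$. Let $z_j=A^{-1/2}o_j$, where the $o_j$ are orthonormal eigenvectors of $A^{-1/2}V(\pi')A^{-1/2}$. Lemmas A.2 and A.3, and comparison of $\pi$ with $\pi^{(k)}$, give

$$\sum_jv_jb_\kappa(v_j'/v_j)\le0,\qquad\sum_jv_j=\operatorname{tr}\{A^{-1}V(\pi)\}\le p.$$

For (i), take $s=2/\kappa-1$ and $r=0$. For (ii), use the index bound 2 and take $r=13s^4$. In either case Lemma A.4 yields

$$\sum_jv_j^{1+s}(v_j')^{-s}\le(1+r)p.$$

By Jensen's inequality,

$$(1+s)\sum_j\log v_j-s\sum_j\log v_j'\le pr.$$

The choice of basis gives $\sum_j\log v_j'=F(\pi')-F(\pi^{(k)})$. Hadamard's inequality gives $\sum_j\log v_j\ge F(\pi^{(k+1)})-F(\pi^{(k)})$. Therefore

$$(1+s)\{F(\pi^{(k+1)})-F(\pi')\}\le F(\pi^{(k)})-F(\pi')+pr.$$

Letting $F(\pi')\to\inf F$ proves (i) and (ii).

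For (iii), every $\pi'\in\Pi$ satisfies $V_0\preceq V(\pi')$ and $\mathbb EM\preceq S(\pi')\preceq\kappa V(\pi')$. Hence $V(\rho)\preceq(\kappa/\rho)V(\pi')$. Iterating (ii) gives

$$G_K\le e^{-4sK/5}\log(2/\rho)+13s^3.$$

With $s=\varepsilon^{1/3}/4$ and $K=K(\varepsilon)$, each term is at most $\varepsilon/4$. □

**Proof of Theorem 3.** Fix $\pi\in\Pi$, and let $\lambda_*$ minimize $F_\lambda(\pi)$ on $[0,1]$. If $\lambda_*$ is an endpoint, it is on the grid. Otherwise the derivative vanishes at $\lambda_*$, and some grid point $\lambda_*+a$ has $|a|\le1/(2m)$. Since $V_\lambda(\pi)$ is quadratic in $\lambda$, the tangent bound gives

$$F_{\lambda_*+a}(\pi)-F_{\lambda_*}(\pi)\le a^2\operatorname{tr}\big[V_{\lambda_*}(\pi)^{-1}\mathbb E\{(1/\pi-1)hh^\top\}\big]\le\frac{p\Gamma}{4m^2\tau\rho}\le\frac{p\varepsilon}2.$$

By Theorem 2(iii), the MM output at that grid point loses at most another $p\varepsilon/2$. Take the infimum over $\pi$.

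For the last claim, if $\pi'\ge(1-\tau)\pi$, then

$$V(\pi')\preceq V(\pi)+\frac\tau{1-\tau}S(\pi)\preceq\frac{1+\tau}{1-\tau}V(\pi).\tag{C.1}$$

Apply this to $\pi'=(1-\tau)\pi+\tau\rho$. □

**Proof of Theorem 4(i).** Lemma 1 bounds the index by 2. Also $\mathbb E\,hh^\top\preceq2V_0+2\mathbb EM_1\preceq6V_0$, so $\Gamma\le6$. Apply Theorem 3 with its accuracy and $\tau$ both set to $\varepsilon/8$. This takes polynomially many MM steps, each consisting of matrix arithmetic and a water-filling computed by sorting.

To control precision, round $u_A$ down with relative error at most $\delta$, water-fill exactly, and round the policy down to a grid of mesh $\delta\tau\rho$ starting at $\tau\rho$. The result is feasible and at least $1-2\delta$ times the exact update. By (C.1), this adds $O(\delta)$ to the recursion in Theorem 2(ii). An inverse-polynomial $\delta$ therefore suffices. □

**Proof of Theorem 4(ii).** We reduce from the NP-hard problem of deciding whether a graph has a $k$-clique (Karp, 1972). Fix a rational $c>0$ with $2<a:=c^2<\kappa$. Implied constants depend only on $a$ and $\kappa$.

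*Step 1: A function with two minima.* Let $\psi(s)=\log\{1+a(1/s-1)\}$. Its second derivative is positive below $s_0=a/(2a-2)<1$ and negative above it.

The derivative of $\psi(s)/(1-s)$ has the sign of $\nu(s)=\psi(s)+(1-s)\psi'(s)$. We have $\nu'=(1-s)\psi''$, $\nu(1)=0$ and $\nu(0+)=-\infty$. Thus $\nu$ has a unique zero $s_1$ in $(0,1)$. This zero is simple, lies below $s_0$, and can be approximated by bisection.

Put $\gamma=\psi(s_1)/(1-s_1)$ and $\chi(s)=\psi(s)-\gamma(1-s)$. Then $\chi\ge0$, with zeros only at $s_1$ and 1. Moreover $\chi''(s_1)>0$, $\chi'(1)=\gamma-a<0$ and $\chi(0+)=\infty$. Consequently, for some $c_1>0$,

$$\chi(s)\ge c_1\operatorname{dist}(s,\{s_1,1\})^2\quad\text{on }(0,1].\tag{C.2}$$

*Step 2: The instance.* Let the graph have $N$ vertices, with $N$ large, and adjacency matrix $B$. Set

$$\delta=N^{-5},\qquad L=N^{13},\qquad p=N+L,\qquad Z=I+\delta B/2-\delta^2B^2/8.$$

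Then $0\prec Z\preceq2I$ and $Z^2=I+\delta B+O(\delta^3N^3)$ in operator norm.

Let $X=(i,\zeta)$, with $\zeta$ an independent uniform sign. Index $i$ has probability $q_i=1/(4N)$ for $i\le N$ and $q_i=3/(4L)$ for $N<i\le p$. Consider mean estimation with

$$Y=\zeta q_i^{-1/2}e_i,\qquad f(X)=\begin{cases}Y-\zeta q_i^{-1/2}cZe_i,&i\le N,\\Y,&i>N,\end{cases}$$

where $Z$ acts on the first $N$ coordinates. All second moments are rational, $V_0=I$, and $\mathbb EM_1=aZ^2\oplus0\preceq\kappa I$.

Choose a rational $\bar s\in(s_1,s_1+\delta^3]$ and set

$$\rho=\frac{N-k(1-\bar s)}{4N}\in[s_1/4,1/4].$$

Since $M_\lambda$ does not depend on $\zeta$, Jensen's inequality lets us restrict to policies that do not depend on $\zeta$.

*Step 3: Tuning does not help.* Put $w_i=1/\pi_i-1$, $W=\operatorname{diag}(w_1,\dots,w_N)$ and $Z_\lambda=(1-\lambda)I+\lambda cZ$. Then

$$F_\lambda(\pi)=\log\det(I+W^{1/2}Z_\lambda^2W^{1/2})+\sum_{i>N}\log\{1+(1-\lambda)^2w_i\}.$$

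AM–GM applied to the eigenvalues gives $Z_\lambda^2\succeq(2c)^{-2(1-\lambda)}aZ^2$. The budget forces the average of $\pi_i$ over $i>N$ to be at most $1/3$, so at least $L/3$ of these indices have $w_i\ge1$. Hence

$$F_\lambda(\pi)\ge F_1(\pi)-2N(1-\lambda)\log(2c)+\frac L6(1-\lambda)^2\ge F_1(\pi)-O(N^{-11}).\tag{C.3}$$

*Step 4: Expansion at $\lambda=1$.* Let $r(s)=a(1-s)/\{a-(a-1)s\}$, a Lipschitz map into $[0,1]$, and let $R=\operatorname{diag}\{r(\pi_i)\}_{i\le N}=aW(I+aW)^{-1}$.

The matrices $Z^2$ and $I+\delta B$ agree up to a factor $1\pm O(\delta^3N^3)$ in the semidefinite order. So, uniformly in $\pi$,

$$F_1(\pi)=\sum_{i\le N}\psi(\pi_i)+\log\det(I+\delta R^{1/2}BR^{1/2})+O(N^{-11}).$$

The matrix $\delta R^{1/2}BR^{1/2}$ has trace zero and norm at most $\delta N$. Put $\sigma=\sum_{i\le N}(1-\pi_i)-k(1-s_1)$. Expanding the logarithm to second order gives

$$F_1(\pi)-k\psi(s_1)=\gamma\sigma+\sum_{i\le N}\chi(\pi_i)-\delta^2\sum_{\text{edges }ij}r(\pi_i)r(\pi_j)+O(N^{-11}).\tag{C.4}$$

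Every feasible policy has $\sigma\ge-k\delta^3$.

*Step 5: The gap.* Suppose a $k$-clique exists. Put $\pi_i=s_1$ on the clique and $\pi_i=1$ on the other vertices. Spread the positive remaining budget over $i>N$. Then (C.4) equals

$$-\delta^2r(s_1)^2\binom k2+O(N^{-11}).$$

Suppose no $k$-clique exists, and consider any feasible policy for which (C.4) is nonpositive. Then $|\sigma|$ and $\sum_i\chi(\pi_i)$ are $O(\delta^2N^2)$. By (C.2), each $\pi_i$ with $i\le N$ is within $O(\delta N)$ of $s_1$ or 1.

Let $J$ be the set of indices near $s_1$. Since $\sigma=(|J|-k)(1-s_1)+O(\delta N^2)$, we have $|J|=k$. Thus $J$ spans at most $\binom k2-1$ edges. Because $r(1)=0$, (C.4) is at least

$$-\delta^2r(s_1)^2\Big\{\binom k2-1\Big\}-O(N^{-11}).$$

This bound also holds trivially when (C.4) is positive.

By (C.3), the optimal values of $F$ in the two cases are separated by at least $r(s_1)^2N^{-10}/2$, whether $\lambda$ is free or fixed at 1. Since $\log D=F/p$, an approximation with $\varepsilon=N^{-24}$ distinguishes them. □

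## D Proofs for Asymptotic Behavior

**Proof of Theorem 5.** Expectations of estimated functions hold the pilot fixed.

*Step 1: Preliminary bounds.* There are constants $0<c<C$, independent of $n$, such that

$$cI\preceq\rho V_\lambda(\pi)\preceq CI\quad\text{for all }\pi\in\Pi_{\rho,\tau},\ \lambda\in[0,1].\tag{D.1}$$

The upper bound follows from $\pi\ge\tau\rho$. If $\rho$ is bounded below, the lower bound follows from $V\succeq V_0$. Otherwise, Lemma 1(i) gives a finite index bound $\kappa$, and Cauchy–Schwarz gives

$$\kappa\rho\,z^\top V_\lambda(\pi)z\ge\rho\,z^\top S_\lambda(\pi)z\ge\{\mathbb E|z^\top(g-\lambda h)|\}^2.$$

By Assumption 3 and compactness, the right side is bounded away from zero over unit $z$ and $\lambda\in[0,1]$.

Convexity and the law of large numbers give $\widetilde\theta\xrightarrow{p}\theta^\star$. Subgradients of a convex function converge to its gradient at a point of differentiability. By dominated convergence, their largest deviation over a shrinking ball around $\theta^\star$ tends to zero in $L^2$. Hence

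$$(\mathbb E+\mathbb P_l)\big(\|\widehat g-g\|^2+\|\widehat h-h\|^2\big)\xrightarrow{p}0.\tag{D.2}$$

*Step 2: Uniform accuracy of the pilot.* Let $B_1,\dots,B_N$ be the cells. For a function $\varphi$ with $|\varphi|\le T$, Cauchy–Schwarz gives

$$\mathbb E\sum_k|(\mathbb P_l-\mathbb E)(\varphi\mathbf 1_{B_k})|\le T\sqrt{N/n_l}.\tag{D.3}$$

By truncation, the left side tends to zero for every integrable $\varphi$. Apply this to the products of coordinates of $(g,h)$ and use (D.2). Uniformly over $\lambda$ and cellwise constant $\pi\ge\tau\rho$,

$$\rho\|\widetilde V_\lambda(\pi)-V_\lambda(\pi)\|\xrightarrow{p}0.\tag{D.4}$$

Taking $\varphi=1$ in (D.3) gives $|\mathbb P_l\pi-\mathbb E\pi|=O_p(\rho/R_n)$, uniformly over cellwise constant policies $\pi\le R_n\rho$. We may therefore work on the event that all these differences are at most $\rho\delta_n/2$.

On this event $\mathbb E\widehat\pi\le(1-\delta_n/2)\rho$, so $\widehat\pi\in\Pi_{\rho,\tau}$. Chebyshev's inequality bounds the conditional probability of exceeding $n_b$ labels by $4/(\delta_n^2n_b)\to0$.

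*Step 3: Joint optimality.* Fix any $\pi\in\Pi_{\rho,\tau}$ and $\lambda\in[0,1]$. Let bars denote conditional expectation given the cell, and define

$$\pi^\circ=\tau\rho+(1-a_n)\{\min(\bar\pi,R_n\rho)-\tau\rho\},\qquad a_n=\frac{2\delta_n}{1-\tau}.$$

Then $\mathbb E\pi^\circ\le(1-2\delta_n)\rho$, so $\pi^\circ\in\widetilde\Pi$ for large $n$. Jensen's inequality gives

$$\rho S_\lambda(\bar\pi)\preceq\rho\,\mathbb E(\bar M_\lambda/\pi)\preceq\rho S_\lambda(\pi)+\tau^{-1}\mathbb E\|\bar M_\lambda-M_\lambda\|\,I.$$

The last term tends to zero by martingale convergence. The convergence is uniform in $\lambda$, because $M_\lambda$ is quadratic in $\lambda$. Also,

$$\rho/\pi^\circ\le(1-a_n)^{-1}(\rho/\bar\pi+1/R_n).$$

Together these show that $\rho V_\lambda(\pi^\circ)\preceq\rho V_\lambda(\pi)+o(1)I$, uniformly in $(\pi,\lambda)$. Now (D.1), (D.4) and the choice of $(\widehat\pi,\widehat\lambda)$ give

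$$F_{\widehat\lambda}(\widehat\pi)-\inf_{\Pi_{\rho,\tau}\times[0,1]}F\xrightarrow{p}0.\tag{D.5}$$

*Step 4: The score.* It suffices to prove the limits along a further subsequence of any subsequence. We may thus condition on the pilot and assume that $\widehat\pi\in\Pi_{\rho,\tau}$, that (D.2) holds deterministically, and that $\rho V_{\widehat\lambda}(\widehat\pi)\to\Omega\succ0$.

The vectors $U_i=\omega_ig_i+\widehat\lambda(1-\omega_i)h_i$ are then i.i.d., with mean zero and covariance $V_{\widehat\lambda}(\widehat\pi)$. We have

$$\sqrt{\rho/n}\,\|U_i\|\le\frac{2\Psi_i}{\tau\sqrt{n_b}},\qquad\rho\,\mathbb E\{(1+\omega_i)^2\mid X_i,Y_i\}\le\frac4\tau.\tag{D.6}$$

So the Lindeberg sum at level $\epsilon$ is at most $(4/\tau)\mathbb E[\Psi^2\mathbf 1\{\Psi>\epsilon\tau\sqrt{n_b}/2\}]\to0$. This gives

$$Z_n=\sqrt{\rho/n}\sum_iU_i\xrightarrow{d}\mathcal N(0,\Omega).$$

Truncating the summands at $\epsilon$ and applying Chebyshev's inequality also gives $(\rho/n)\sum_iU_iU_i^\top\xrightarrow{p}\Omega$.

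By (D.2) and (D.6), $\rho\,\mathbb E\|\widehat U_i-U_i\|^2\to0$. Hence $\rho\widehat\Sigma\xrightarrow{p}H^{-1}\Omega H^{-1}$. Together with (D.5), this proves the determinant limit.

Similarly, $\sqrt{\rho/n}\sum_i(1-\omega_i)(\widehat h_i-h_i)$ is centered and has vanishing variance, so it is $o_p(1)$.

*Step 5: The estimator.* Fix $z\in\mathbb R^p$ and put

$$r_i=(\ell_{\theta^\star+z/\sqrt{n_b}}-\ell_{\theta^\star})(X_i,Y_i)-z^\top g_i/\sqrt{n_b}.$$

The mean of $\rho\sum_i\omega_ir_i$ is $n_b\mathbb Er_1\to z^\top Hz/2$. Its variance is at most $n_b\mathbb Er_1^2/\tau$, which tends to zero by dominated convergence. Therefore

$$n_b\{\widehat L(\theta^\star+z/\sqrt{n_b})-\widehat L(\theta^\star)\}=\tfrac12z^\top Hz+Z_n^\top z+o_p(1).$$

Lemma A.1 gives $\sqrt{n_b}(\widehat\theta-\theta^\star)=-H^{-1}Z_n+o_p(1)$. Studentizing by $\rho\widehat\Sigma$ yields $\mathcal N(0,I_p)$. This limit does not depend on the subsequence or the pilot, so it holds unconditionally.

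*Step 6: Computation.* Problem (3.4) is an instance of (1.1), with $X$ replaced by its cell and $\mathbb E$ by $\mathbb P_l$. Its MM step is water-filling with cap $\min(1,R_n\rho)$.

If $\mathbb EM_1\prec2V_0$, then (D.2) and the law of large numbers give the same inequality for the pilot, with probability tending to one. If $\rho\to0$, they show that the pilot version of (B.1) is arbitrarily small for large $T$ and $n$, while $\mathbb P_l\widehat g\widehat g^\top\xrightarrow{p}V_0$. In both cases Lemma 1 bounds the index by 2. □
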